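\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{frontmatter}
\title{Parameter transfer under unknown sample overlap:\\ the minimax price of weight choice for a Gaussian mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When sources release only parameter estimates, the target analyst has no list of the records on which they were fitted, and some may be the target's own. We determine what this hidden overlap costs in model averaging. The target sample consists of $n$ independent $N(\mu,\sigma^2I_p)$ vectors with $\sigma$ known, the number of sources is fixed, and they have seen an unknown set of at most $s$ records, where $s\le n/3$ is known. If the source estimates are arbitrary functions of external data and the mean of the shared records, the minimax excess loss of data-driven weights over the best weights is of order
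\[
\frac{\sigma^2}{n}\Big[1+\min\Big\{\frac{sp}{n},\Big(\frac{s^2}{n}\Big)^{2/3}\Big\}\Big].
\]
Thus, for $s$ proportional to $n$, the excess can be made negligible relative to the target-only risk if and only if $p\gg n^{2/3}$. The threshold becomes $n/\log n$ for sources that use weighted sums of the shared records. For unrestricted sources we find the minimax rate up to a logarithmic factor. The upper bounds are attained by the Mallows criterion, recentred when necessary by an empirical-null estimate. In Gaussian linear regression with $p\le n/2$ and unknown design covariance and noise level, a similar construction has excess loss $O_p(\sigma^2n^{-1/3})$ for one source that uses at most $n/3$ target rows through their Gram matrix.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Published estimates are often built from data that a later user also holds. A national house-price model may have been fitted on some of the records in a city's own database. A consortium study may include part of a local cohort, and a pretrained model may have seen part of the sample on which it is tuned. With access to raw source data one would remove the duplicates. In parameter-transfer learning only estimates are shared, so this is not possible.

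Model averaging is a natural way to use such estimates. Building on Hansen (2007), Jiang, Li and Zhang (2025) choose the weights on the target and source predictions by a Mallows-type criterion, called GTLMMA, and prove that it is unbiased and, for a misspecified target model, asymptotically optimal. Hu and Zhang (2023) use cross-validation. The GTLMMA penalty charges only the target fit, because the source errors are assumed independent of the target errors. Independent samples are also the setting of the shrinkage methods of Green and Strawderman (1991), Wang and Lin (2026) and Jing et al.\ (2026), and of the adaptation theory of Chakraborty and Maity (2026). Aggregation theory for affine estimators allows the candidates to depend on the data, but requires that dependence to be known (Bellec, 2018; Peng, 2026).

Under overlap, a source fits the target sample partly because it has absorbed the target's noise, and it receives too much weight. The danger of shrinking towards a data-dependent point was shown by Perlman and Chaudhuri (2012). In statistical genetics, overlap is corrected with the help of a random-effects model for the signal (Bulik-Sullivan et al., 2015; Choi et al., 2023). We ask whether optimal weights can be found with no model for the signal or the source bias, with no records known to be unshared, and without knowing the sources' algorithms. To our knowledge, neither upper nor lower bounds were available for this problem.

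The paper makes three contributions. The first is methodological. For a Gaussian mean with known covariance, we show that the part of the Mallows criterion lost through overlap can be recovered from one-dimensional scores. The residuals are projected on the directions that point to the sources. The unshared records then form a Gaussian majority, and its centre is the required correction. No individual record has to be classified.

The second is a minimax theory for weight choice, sharp when the covariance is $\sigma^2I_p$. Suppose that up to a third of the $n$ records may be shared, and that a fixed number of sources use them through their mean, as likelihood-based and penalized fits do. The price of not knowing the overlap is then of order $\min(p,n^{2/3})$ degrees of freedom, against order one without overlap. Above the threshold $p\asymp n^{2/3}$, the recentred criterion loses a vanishing fraction of the target-only risk. Below it, every weight rule loses a constant fraction in the worst case. We give the rate for every overlap size $s\le n/3$, and we also treat weighted and unrestricted sources.

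The third is an upper bound of the same order $n^{-1/3}$ for one source in Gaussian random-design regression with $p\le n/2$. There, neither the design covariance nor the noise level has to be known.

Several ingredients are borrowed. The scores are inner-product statistics of the kind used in tracing attacks (Homer et al., 2008; Dwork et al., 2015). Locating a Gaussian majority is the empirical-null problem of Efron (2004). Its Fourier treatment and logarithmic rates are due to Cai and Jin (2010) and Kotekal and Gao (2024); see also Carpentier et al.\ (2021). The rate $n^{-1/6}$ for two-component mixtures is due to Heinrich and Kahn (2018) and Wu and Yang (2020), and the bias bound for the median goes back to Huber (1964). What is new is the reduction of weight choice to these problems, and the proof that in the worst case the rest of the $n\times p$ data matrix does not help.

Section~\ref{sec:model} sets out the model and the criterion. Section~\ref{sec:theory} gives the upper and lower bounds. Section~\ref{sec:reg} treats regression, and Section~\ref{sec:disc} lists what remains open. The theorems are proved in the appendices.

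\medskip
\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $1_n$ for the vector of ones, $\delta_x$ for the point mass at $x$, and $\varphi_\nu(t)=\int e^{\ii tx}\nu(dx)$. The positive constants $c$ and $C$ may change from line to line and depend at most on the integers $K$ and $J$ below. We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity, and $a\gg b$ if $a/b\to\infty$.

\section{Model setting and overlap-corrected methodology}\label{sec:model}

\subsection{Model setting}

The target records $y_1,\dots,y_n$ are independent $N(\mu,\Omega)$ vectors in $\R^p$. The positive definite matrix $\Omega$ is known, and $\sigma^2=\|\Omega\|$. The target estimate is $\wh\mu^{(0)}=\bar y$, and the sources release $\wh\mu^{(1)},\dots,\wh\mu^{(K)}\in\R^p$. For $\omega$ in $\mathcal W=\{\omega\in[0,1]^{K+1}:\sum_{k=0}^K\omega_k=1\}$, put
\[
\wh\mu(\omega)=\sum_{k=0}^K\omega_k\wh\mu^{(k)},\qquad L(\omega)=\|\wh\mu(\omega)-\mu\|^2 .
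\]
The analyst knows an integer bound $1\le s\le n/3$ on the size of the overlap. We write
\[
\eps=s/n,\qquad \Lambda=s^2/n .
\]

\begin{assumption}\label{ass}
There are a nonrandom set $S\subset\{1,\dots,n\}$ with $|S|\le s$ and a random element $U$ independent of the target sample such that $(\wh\mu^{(1)},\dots,\wh\mu^{(K)})$ is a measurable function of $U$ and of one of the following:
\begin{enumerate}
\item the means of the records in at most $J$ disjoint nonrandom subsets of $S$;
\item at most $J$ sums $\sum_{i\in S}a_{ji}y_i$ with nonrandom real coefficients;
\item the records $(y_i)_{i\in S}$.
\end{enumerate}
\end{assumption}

Here $U$ collects the external data. The set $S$, the subsets, the coefficients, the function and the law of $U$ are unknown, and they may vary with $\mu$. No smoothness or moment condition is placed on the sources. The three cases define nested classes of problems $\mathcal P_{\rm mean}\subset\mathcal P_{\rm wt}\subset\mathcal P_{\rm all}$, with $\mu$ ranging over $\R^p$.

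A \emph{weight rule} is any measurable $\mathcal W$-valued function $\wh\omega$ of the target sample and the source estimates. Its regret and the minimax regret are
\[
\Reg(\wh\omega)=\E\Big\{L(\wh\omega)-\min_{\omega\in\mathcal W}L(\omega)\Big\},\qquad
\mathcal R(\mathcal P)=\inf_{\wh\omega}\sup_{\mathcal P}\Reg(\wh\omega).
\]

\subsection{The recentred Mallows criterion}\label{sec:method}

Our model is a linear regression with design $1_n\otimes I_p$. Up to scale and a weight-free term, its GTLMMA criterion is
\begin{equation}\label{eq:plain}
\mathcal C(\omega)=\|\bar y-\wh\mu(\omega)\|^2+2\omega_0\tr(\Omega)/n .
\end{equation}
Let $\bar y_c$ be the mean of the $n_c=n-|S|$ unshared records. It is independent of the sources, and $\operatorname{Cov}(\bar y_c,\bar y)=\Omega/n$ whatever $S$ is. So replacing $\bar y$ by $\bar y_c$ as the point to be fitted in \eqref{eq:plain} would restore unbiasedness without changing the penalty. The minimizer would depend on $\bar y_c$ only through
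\[
h=\Pi(\bar y_c-\bar y),
\]
where $\Pi$ projects on the span of $\wh\mu^{(k)}-\bar y$, $k=1,\dots,K$. We estimate $h$ and choose the weights in three steps.

\emph{Step 1: scores.} Apply Gram--Schmidt to the vectors $\wh\mu^{(k)}-\bar y$. For each resulting unit vector $u$, put $\sigma_u^2=u^\top\Omega u$ and
\[
T_i=u^\top(y_i-\bar y)/\sigma_u,\qquad i=1,\dots,n .
\]

\emph{Step 2: centres.} Let $\widetilde m$ be the $\lceil n/2\rceil$th smallest score. Under Assumption~\ref{ass}(iii), set $\wh m_u=\widetilde m$. Otherwise let $\wh\varphi(t)=n^{-1}\sum_ie^{\ii tT_i}$. Consider the distributions $\nu$ with at most $\ell+1$ atoms, one of which has mass at least $1-\eps$ and lies within $6\eps$ of $\widetilde m$. Among these, choose $\wh\nu$ to minimize
\[
\big\|e^{t^2/2}\wh\varphi(t)-\varphi_\nu(t)\big\|_{L^2[-\tau,\tau]}
\]
to within $n^{-1/2}$, and let $\wh m_u$ be the location of its heavy atom. We take $\ell=J$ and $\tau=1$ under Assumption~\ref{ass}(i). We take $\ell=s$ and $\tau^2=\frac12\log(e^2+\Lambda)$ under Assumption~\ref{ass}(ii).

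\emph{Step 3: weights.} Put $\wh h=\sum_u\sigma_u\wh m_u\,u$, and let $\wh\omega$ minimize over $\mathcal W$ the criterion
\begin{equation}\label{eq:new}
\wh{\mathcal C}(\omega)=\|\bar y+\wh h-\wh\mu(\omega)\|^2+2\omega_0\tr(\Omega)/n .
\end{equation}
This is again a quadratic program. In case (i) with $J=1$, Step 2 is a search over three real parameters.

\subsection{Illustrative source specifications}

\begin{example}[Likelihood-based sources]
A Gaussian likelihood for the mean depends on the shared records only through their mean $\bar y_S$. So do nonlinear least squares, ridge, lasso and posterior means computed from it. If each source has seen either all of $S$ or none of it, Assumption~\ref{ass}(i) holds with $J=1$. If the sources have seen different sets, it holds with $S$ equal to their union and $J=2^K-1$.
\end{example}

\begin{example}[Weighted and unrestricted sources]
Likelihoods with fixed survey weights, duplicated records or discounting of older records satisfy Assumption~\ref{ass}(ii) with $J=K$. Assumption~\ref{ass}(iii) allows any training algorithm.
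\end{example}

\begin{example}[Negative transfer without correction]\label{ex:bad}
Let $\Omega=\sigma^2I_p$, $K=1$, $|S|=s$ and $\wh\mu^{(1)}=\bar y_S$. Put $q=\sigma^2p/n$ and $D=\bar y_S-\bar y$. Criterion \eqref{eq:plain} gives the source the weight $\min(1,q/\|D\|^2)$. The vector $D$ is independent of $\bar y$, and $\|D\|^2\sim q\,\eps^{-1}(1-\eps)\chi^2_p/p$. The risk is therefore
\[
q+\E\min\big(\|D\|^2,\ q^2/\|D\|^2\big)\ge(1+c\eps)q .
\]
For fixed $\eps$, its ratio to the target-only risk $q$ tends to $1/(1-\eps)$ as $p\to\infty$. At $\eps=1/3$, transfer raises the risk by one half.
\end{example}

\section{Theoretical properties}\label{sec:theory}

Theorems~\ref{thm:upper} and~\ref{thm:lower} hold for all $p\ge1$ and all integers $1\le s\le n/3$.

\subsection{Oracle inequalities and asymptotic optimality}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, the minimizer of \eqref{eq:new} satisfies
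\[
\Reg(\wh\omega)\le\frac{C\sigma^2}{n}(1+\Psi),\qquad
\Psi=\begin{cases}\Lambda^{2J/(2J+1)}&\text{in case (i)},\\ \Lambda/\log(e+\Lambda)&\text{in case (ii)},\\ \Lambda&\text{in case (iii)}.\end{cases}
\]
In all three cases, the minimizer of \eqref{eq:plain} has regret at most $C\{\sigma^2+\eps\tr(\Omega)\}/n$.
\end{theorem}

The first bound involves neither the dimension nor the biases of the sources. It gives asymptotic optimality, in the sense that $\E L(\wh\omega)/\E\min_\omega L(\omega)\to1$, whenever $\E\min_\omega L(\omega)\gg\sigma^2(1+\Psi)/n$. In case (i) with $J=1$, one may always take $s=\lfloor n/3\rfloor$ and obtain regret $O(\sigma^2n^{-1/3})$.

An overlap of at most $\sqrt n$ records costs only $O(\sigma^2/n)$, however the sources were trained. By Example~\ref{ex:bad}, the uncorrected criterion can lose an amount of order $\sigma^2sp/n^2$, which is unbounded in $p$.

\subsection{Minimax lower bounds}

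\begin{theorem}\label{thm:lower}
Let $\Omega=\sigma^2I_p$. For all $K,J\ge1$,
\begin{align}
\mathcal R(\mathcal P_{\rm mean})&\ge\frac{c\sigma^2}{n}\big[1+\min\{\eps p,\ \Lambda^{2/3}\}\big],\label{eq:low1}\\
\mathcal R(\mathcal P_{\rm wt})&\ge\frac{c\sigma^2}{n}\big[1+\min\{\eps p,\ \Lambda/\log n\}\big].\label{eq:low2}
\end{align}
\end{theorem}

The sources that give \eqref{eq:low1} are ordinary ones. Each is a convex combination of $\bar y_S$ and an unbiased Gaussian external estimate, and its best fixed weight is near $1/2$. The analyst cannot distinguish a smaller overlap with more weight per record from a larger overlap with less weight per record, and the two call for different averaging weights.

Since $n$, $p$ and $s$ are known, one can use whichever of \eqref{eq:plain} and \eqref{eq:new} has the smaller bound. The two theorems then give the following.

\begin{corollary}\label{cor}
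Let $\Omega=\sigma^2I_p$, let $K$ be fixed, and let $J=1$. Then
\[
\mathcal R(\mathcal P_{\rm mean})\asymp\frac{\sigma^2}{n}\Big[1+\min\Big\{\frac{sp}{n},\Big(\frac{s^2}{n}\Big)^{2/3}\Big\}\Big],
\]
and $\mathcal R(\mathcal P_{\rm all})$ equals $\sigma^2n^{-1}\{1+\eps\min(p,s)\}$ up to a factor $O(\log n)$. If $n\to\infty$ with $s\asymp n$, then the minimax regret is $o(\sigma^2p/n)$
\begin{enumerate}
\item over $\mathcal P_{\rm mean}$ if and only if $p\gg n^{2/3}$;
\item over $\mathcal P_{\rm wt}$ if and only if $p\gg n/\log n$;
\item over $\mathcal P_{\rm all}$ if $p\gg n$, and only if $p\gg n/\log n$.
\end{enumerate}
\end{corollary}

We always have $\E\min_\omega L(\omega)\le\sigma^2p/n$. Hence, when $s\asymp n$ and $p=O(n^{2/3})$, no weight rule is asymptotically optimal uniformly over $\mathcal P_{\rm mean}$. This covers every form of cross-validation.

Here a high dimension helps. For a pooled mean of about $n$ records, sharing a record moves its score by $O(\sqrt{p/n})$ standard deviations. When $n^{2/3}\ll p\ll n$, this shift is too small to classify a record from its score. It is still large enough to be estimated from the variance and skewness of all the scores together.

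\section{Extension to linear regression}\label{sec:reg}

Let $z_i=(x_i^\top,y_i)^\top$, $i\le n$, be independent, with $x_i\sim N(0,\Sigma)$ in $\R^p$ and $y_i\mid x_i\sim N(x_i^\top\beta,\sigma^2)$. The positive definite matrix $\Sigma$ and the level $\sigma>0$ are unknown. Let $X$ and $y$ be the design matrix and response vector, $\wh\beta^{(0)}$ the least squares estimate, and $\wh\beta^{(1)}$ a source estimate. The out-of-sample loss of the source weight $w\in[0,1]$ is
\[
L(w)=\big\|\Sigma^{1/2}\{(1-w)\wh\beta^{(0)}+w\wh\beta^{(1)}-\beta\}\big\|^2 .
\]
Write $\|\xi\|_n=\|\xi\|/\sqrt n$, and define
\[
e=\frac{y-X\wh\beta^{(0)}}{1-p/n},\qquad t=e-(y-X\wh\beta^{(1)}),\qquad e^\circ=\frac{e}{\|e\|_n},\qquad t^\circ=\frac{t}{\|t\|_n}.
\]
If the unshared rows were known, one would regress $e$ on $t$ over those rows. We estimate the required second moments from a scale mixture instead.

For $\xi\in\R^n$, compute $n^{-1}\sum_i\cos(\sqrt k\,\xi_i)$ for $k=1,2,3$. Consider the distributions on $[0,1]$ with at most two atoms, one of which has mass at least $2/3$ and location $x\ge\exp(-3)$. Choose one whose first three moments are closest to the computed values in maximum norm, and put $\wh v(\xi)=-2\log x$. Let $\wh w$ be the truncation to $[0,1]$ of
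\begin{equation}\label{eq:regw}
\frac{\|e\|_n}{\|t\|_n}\cdot\frac{\wh v(t^\circ+e^\circ)-\wh v(t^\circ-e^\circ)}{4\,\wh v(t^\circ)},
\end{equation}
with $\wh w=0$ if a denominator vanishes.

\begin{theorem}\label{thm:reg}
Let $1\le p\le n/2$. Suppose that $\wh\beta^{(1)}$ is a measurable function of $\sum_{i\in S}z_iz_i^\top$ and of a random element $U$ independent of the target sample, where $S$ is nonrandom and $|S|\le n/3$. Then, as $n\to\infty$ and uniformly over all such problems,
\[
L(\wh w)-\min_{0\le w\le1}L(w)=O_p(\sigma^2n^{-1/3}).
\]
\end{theorem}

The theorem covers least squares, ridge and lasso fits on any external sample enlarged by the rows in $S$. The excess loss is negligible relative to $\sigma^2p/n$ when $n^{2/3}\ll p\le n/2$.

\section{Discussion}\label{sec:disc}

Independence of the source and target samples is hard to verify when only estimates are shared. For a Gaussian mean, the results above show when optimal weight choice can do without it.

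Several questions remain open. The lower bounds concern weight rules and isotropic noise, and they do not cover estimators outside the convex hull of the candidates. For unrestricted sources a logarithmic gap remains when $p\gg s/\log n$. We do not claim that the exponent $2J/(2J+1)$ is sharp for $J\ge2$, and we have no lower bound to match Theorem~\ref{thm:reg}. Adaptation to $s$, an overlap selected after seeing the data, and dependence between records, as in spatial autoregression, also need further work.

\bigskip
\begin{center}{\Large\bfseries APPENDIX}\end{center}
\appendix

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{An oracle inequality}

\begin{lemma}\label{lem:oracle}
Under Assumption~\ref{ass}(iii), for any random vector $\wh h$, the minimizer of \eqref{eq:new} satisfies $\Reg(\wh\omega)\le2\E\|\wh h-h\|^2+C\sigma^2/n$.
\end{lemma}

\begin{proof}
Let $\omega^\circ$ minimize $L$. Put $\Delta=\wh\mu(\wh\omega)-\wh\mu(\omega^\circ)$, $\zeta=\bar y_c-\mu$ and $q=\tr(\Omega)/n$. Since $\wh\omega$ minimizes a convex quadratic over a convex set, $\wh{\mathcal C}(\omega^\circ)\ge\wh{\mathcal C}(\wh\omega)+\|\Delta\|^2$. Since $\Pi\Delta=\Delta$, we have $(\bar y+\wh h-\mu)^\top\Delta=(\zeta+\wh h-h)^\top\Delta$. Expanding the squares gives
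\[
L(\wh\omega)-L(\omega^\circ)\le2(\zeta+\wh h-h)^\top\Delta-2q(\wh\omega_0-\omega_0^\circ)-\|\Delta\|^2\le2\|\wh h-h\|^2+\Gamma,
\]
where $\Gamma=2\zeta^\top\Delta-2q(\wh\omega_0-\omega^\circ_0)-\frac12\|\Delta\|^2$.

Let $V$ project on the span of $\wh\mu^{(k)}-\wh\mu^{(1)}$, $k\ge2$, and put $d=(I-V)(\bar y-\wh\mu^{(1)})$. Then $\Delta=V\Delta+(\wh\omega_0-\omega_0^\circ)d$ is an orthogonal decomposition. Completing squares gives two bounds:
\begin{equation}\label{eq:two}
\Gamma\le2\|\zeta\|^2+2q,\qquad
\Gamma\le2\|V\zeta\|^2+2(\zeta^\top d-q)^2/\|d\|^2\quad(d\ne0).
\end{equation}
If $\tr\Omega\le2K\sigma^2$, the first bound suffices. So assume $\tr\Omega>2K\sigma^2$.

Condition on $U$ and $(y_i)_{i\in S}$. Then $V$ is fixed, $\zeta\sim N(0,\Omega/n_c)$, and $d=d_0+(n_c/n)(I-V)\zeta$ with $d_0$ fixed. Since $n_c\ge2n/3$ and $\tr(V\Omega)\le K\sigma^2$,
\[
M:=\E\|d\|^2\ge q/3,\qquad|\E\zeta^\top d-q|\le K\sigma^2/n .
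\]
Both $\zeta^\top d$ and $\|d\|^2$ are quadratic polynomials in $\zeta$ with variance at most $C\sigma^2M/n$. The fourth central moment of a Gaussian quadratic polynomial is at most a constant times its squared variance. Hence $\Pr(\|d\|^2<M/2)\le C\{\sigma^2/(nM)\}^2$. On this event use the first bound in \eqref{eq:two} with the Cauchy--Schwarz inequality, and off it use the second. This gives
\[
\E\Gamma\le\frac{Cq\sigma^2}{nM}+\frac{3K\sigma^2}{n}+\frac4M\Big\{\frac{C\sigma^2M}{n}+\Big(\frac{K\sigma^2}{n}\Big)^2\Big\}\le\frac{C\sigma^2}{n}.\qedhere
\]
\end{proof}

For $\wh h=0$ we have $\E\|h\|^2\le\E\|\bar y_c-\bar y\|^2=(n_c^{-1}-n^{-1})\tr\Omega\le2\eps\tr(\Omega)/n$. This proves the last statement of Theorem~\ref{thm:upper}.

\subsection{Accuracy of the estimated centres}

Let $\bar T_c$ be the mean of the unshared scores in direction $u$. Then $u^\top h=\sigma_u\bar T_c$. There are at most $K$ directions and $\sigma_u\le\sigma$. By Lemma~\ref{lem:oracle}, it suffices to show for each direction that
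\begin{equation}\label{eq:goal}
\E(\wh m_u-\bar T_c)^2\le C(1+\Psi)/n .
\end{equation}

\emph{The law of the scores.} Let $\mathcal F\subset\R^n$ be spanned by $1_n$ together with the indicators of the subsets in case (i), the coefficient vectors in case (ii), or all vectors supported on $S$ in case (iii). Let $P$ project on $\mathcal F$, and let $Y$ have rows $y_i^\top$. The sources, $\bar y$ and $u$ are functions of $(PY,U)$. The matrix $(I-P)Y$ is centred and independent of $(PY,U)$. Conditionally on $(PY,U)$, we may therefore write
\[
T=m+(I-P)g,\qquad m\in\mathcal F\text{ fixed},\quad g\sim N(0,I_n).
\]
The bounds below hold conditionally, uniformly in $m$.

Every vector in $\mathcal F$ is constant outside $S$. Let $m_0$ and $g_0$ be the values of $m$ and $Pg$ there. For $i\notin S$,
\[
\E g_0^2=P_{ii}=\max\{f_i^2:f\in\mathcal F,\ \|f\|=1\}\le1/n_c .
\]
The unshared scores equal $m_0-g_0+g_i$, so $\E(\bar T_c-m_0)^2\le C/n$. We may thus replace $\bar T_c$ by $m_0$ in \eqref{eq:goal}.

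\emph{The median.} At least $n/2-|S|\ge n_c(1/2-3\eps/4)$ unshared scores lie weakly on each side of $\widetilde m$. So $\widetilde m-m_0+g_0$ lies between empirical quantiles of $(g_i)_{i\notin S}$ at the levels $1/2\pm3\eps/4\in[1/4,3/4]$. The normal quantiles at these levels have absolute value at most $3\eps$, and the empirical ones have mean squared error at most $C/n$. Hence
\[
|\widetilde m-m_0|\le3\eps+W,\qquad W\ge0,\quad\E W^2\le C/n .
\]
Since $n\eps^2=\Lambda$, this proves \eqref{eq:goal} in case (iii).

In the other cases put $\Delta_u=|\wh m_u-m_0|$. If $|\widetilde m-m_0|>6\eps$, then $W>3\eps$ and $\Delta_u\le9\eps+W\le4W$. It remains to treat the event $\mathcal A=\{|\widetilde m-m_0|\le6\eps\}$. On $\mathcal A$ we have $\Delta_u\le12\eps$, and $\nu_m=n^{-1}\sum_i\delta_{m_i}$ is feasible in Step 2.

\emph{The characteristic function.} The Gaussian Poincar\'e inequality gives $\operatorname{Var}\wh\varphi(t)\le t^2/n$. Also $\E e^{\ii tT_i}=e^{\ii tm_i-t^2(1-P_{ii})/2}$ and $\sum_iP_{ii}\le J+1$, so
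\[
|\E\wh\varphi(t)-e^{-t^2/2}\varphi_{\nu_m}(t)|\le(J+1)t^2/(2n).
\]
Put $\eta=n^{-1/2}+2\|e^{t^2/2}\wh\varphi-\varphi_{\nu_m}\|_{L^2[-\tau,\tau]}$ and $f=\varphi_{\wh\nu}-\varphi_{\nu_m}$. As $\tau\ge1$,
\[
\E\eta^2\le C\tau^5e^{\tau^2}/n,\qquad\text{and}\qquad\|f\|_{L^2[-\tau,\tau]}\le\eta\ \text{ on }\mathcal A .
\]
We may assume $\Delta_u>0$. Both distributions have an atom of mass at least $1-\eps\ge2/3$, so $|f(t)|\ge\frac43|\sin(t\Delta_u/2)|-2\eps$. Using $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we obtain
\begin{equation}\label{eq:large}
|f(t)|\ge\eps\qquad\text{for}\quad\frac{9\pi\eps}{4\Delta_u}\le t\le\frac{3\pi\eps}{\Delta_u}.
\end{equation}

\emph{Case (i).} We use the Tur\'an--Nazarov inequality (Nazarov, 1994). If $f(t)=\sum_{j=1}^Nc_je^{\ii\lambda_jt}$ with real $\lambda_j$, and $E$ is a subset of positive measure of an interval $I$, then
\[
\sup_I|f|\le(C_0|I|/|E|)^{N-1}\sup_E|f|
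\]
for an absolute constant $C_0$. Here $N\le2J+2$. On $\mathcal A$, the set $E=\{t\in[-1,1]:|f(t)|\le\eta\}$ has measure at least one. It lies in $I=[-12\eps/\Delta_u,12\eps/\Delta_u]$, as does the interval in \eqref{eq:large}. Hence $\eps\le(C\eps/\Delta_u)^{2J+1}\eta$. By Jensen's inequality,
\[
\E\Delta_u^21_{\mathcal A}\le C\eps^2(\E\eta^2/\eps^2)^{1/(2J+1)}\le C\Lambda^{2J/(2J+1)}/n .
\]

\emph{Case (ii).} On $\mathcal A$, suppose that $\Delta_u>3\pi\eps/\tau$. The interval in \eqref{eq:large} then lies in $[0,\tau]$ and has length at least $\pi/16$. So $\eps\le C\eta$, and hence $\Delta_u\le C\eta$. It follows that
\[
\E\Delta_u^21_{\mathcal A}\le\frac{C\eps^2}{\tau^2}+\frac{C\tau^5(e^2+\Lambda)^{1/2}}{n}\le\frac Cn\Big\{1+\frac{\Lambda}{\log(e+\Lambda)}\Big\}.
\]
This proves \eqref{eq:goal} and Theorem~\ref{thm:upper}.\qed

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Reduction to testing}

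By scaling, take $\sigma=1$. By making all sources equal, take $K=1$, and write $w=\omega_1$. We use the sources
\[
\wh\mu^{(1)}=\sum_ia_iy_i+(1-\alpha)B,\qquad\alpha=\sum_ia_i\ne1,
\]
where $B\sim N(\mu,\varsigma^2I_p)$ is independent of the target sample. Let $H=I_n-1_n1_n^\top/n$, and let $R=HY$ be the residual matrix. Then
\[
D:=\wh\mu^{(1)}-\bar y=R^\top a+(1-\alpha)(B-\bar y).
\]
The last term is $N(0,v_0I_p)$ and independent of $R$. By the choice of $\varsigma$, its variance $v_0$ can be any number not less than $(1-\alpha)^2/n$. Thus $D\sim N(0,vI_p)$ with $v=v_0+\|Ha\|^2$. Given $D$, the vector $\mu-\bar y$ is Gaussian with covariance at most $I_p/n$ and mean $w^*D$, where
\[
w^*=(1-\alpha)/(nv).
\]
The minimizer $w^\circ$ of $L$ is the truncation of $(\mu-\bar y)^\top D/\|D\|^2$ to $[0,1]$, and $L(\wh w)-L(w^\circ)\ge\|D\|^2(\wh w-w^\circ)^2$. If $w^*\in[0,1]$, then $\E\|D\|^2(w^\circ-w^*)^2\le1/n$, and so
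\begin{equation}\label{eq:red}
\Reg(\wh w)\ge\tfrac12\E\|D\|^2(\wh w-w^*)^2-1/n .
\end{equation}

We first show that $\mathcal R(\mathcal P)\ge c/n$ for each of our classes. Take $a=0$, $v=2/n$ and the prior $\mu\sim N(0,M^2I_p)$, and let $M\to\infty$. In the limit, the posterior law of $(\mu-\bar y)^\top D/\|D\|$ is $N(\|D\|/2,1/(2n))$. Its truncation to $[0,\|D\|]$, which is $\|D\|w^\circ$, has variance at least $c/n$ when $\|D\|^2\ge1/n$. That event has probability at least $0.4$, which proves the claim. We may therefore assume below that $\Lambda$ exceeds a large absolute constant. Since $s\ge3\Lambda$, so does $s$.

\begin{lemma}\label{lem:test}
Consider two priors on $(a,v_0)$, supported on sources in $\mathcal P$ with $v\ge1/n$ and $w^*\in[0,1]$. Suppose that every value of $w^*$ under the first differs by at least $\gamma$ from every value under the second. If the two induced laws of $(R,D)$ are within total variation distance $1/2$, then $\mathcal R(\mathcal P)\ge c(1+\gamma^2p)/n$.
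\end{lemma}

\begin{proof}
Add the prior $\mu\sim N(0,M^2I_p)$. As $M\to\infty$, the law of the data $(\bar y,R,D)$ approaches in total variation the product of $N(0,M^2I_p)$ and the law of $(R,D)$. For large $M$, the two data laws are therefore within distance $0.6$. Under one of the priors, $|\wh w-w^*|\ge\gamma/2$ then has probability at least $0.2$. For small $c$ we have $\Pr(\|D\|^2<cp/n)\le0.1$. So \eqref{eq:red} gives $\mathcal R(\mathcal P)\ge(c\gamma^2p-1)/n$. Combine this with $\mathcal R(\mathcal P)\ge c/n$.
\end{proof}

\subsection{Proof of \eqref{eq:low1}}

\emph{The priors.} Let $r=r_0\min\{1,s\Lambda^{-1/3}/p\}$, where $r_0$ is a small absolute constant. The two priors correspond to $\varpi=\eps/2$ and $\varpi=\eps/8$. Draw independent Bernoulli$(\varpi)$ variables $\iota_i$, let $S=\{i:\iota_i=1\}$, and put
\[
b_i=\frac{\iota_i-\varpi}{\sqrt{n\varpi(1-\varpi)}},\qquad
a_i=\frac{\sqrt{rv}\,\iota_i}{\sqrt{n\varpi(1-\varpi)}},\qquad
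v=\frac2n,\qquad v_0=v(1-r\|Hb\|^2).
\]
Condition each prior on $\mathcal G=\{0.9\le|S|/(n\varpi)\le1.1\}$, which has probability at least $1-C/s$. On $\mathcal G$ we have $|S|\le s$, $\|b\|^2\le2$, $v_0\ge1/n$ and
\[
\alpha=\frac{|S|}{n\varpi}\sqrt{\frac{2r\varpi}{1-\varpi}}\in(0,1).
\]
The source is $\alpha\bar y_S+(1-\alpha)B$, which lies in $\mathcal P_{\rm mean}$, and $w^*=(1-\alpha)/2$. Under the first prior $\alpha\ge0.9\sqrt{r\eps}$, and under the second $\alpha\le0.6\sqrt{r\eps}$. So we may take $\gamma=0.15\sqrt{r\eps}$, which gives $\gamma^2p\asymp\min\{\eps p,\Lambda^{2/3}\}$. It remains to bound the total variation distance.

\emph{Step 1: separating the direction of $D$.} Let $\xi\sim N(0,I_p)$ be independent of $b$. Given $b$ and $\xi$, let $Z$ have independent columns $N(\sqrt r\,\xi_jb,\ I_n-rbb^\top)$, $j\le p$. Comparing covariances and using $Ha=\sqrt{rv}\,Hb$ shows that $(HZ,\xi)$ has the law of $(R,D/\sqrt v)$. So it suffices to compare the laws of $Z$ given $\xi$. After a rotation of $\R^p$ determined by $\xi$, the first column of $Z$ is
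\[
T\sim N(\sqrt\lambda\,b,\ I_n-rbb^\top),\qquad\lambda=r\|\xi\|^2,
\]
and the other $p-1$ columns, denoted by $Z'$, are independent $N(0,I_n-rbb^\top)$.

Let $\eta=0.01$ and $\lambda_0=rp/\eta$. Then $\lambda\le\lambda_0$ with probability at least $1-\eta$, and we fix such a $\lambda$. Since $s^3/\Lambda=sn$,
\begin{equation}\label{eq:lam}
\lambda_0\le(r_0/\eta)s,\qquad\lambda_0^3\le(r_0/\eta)^3sn .
\end{equation}
Define an auxiliary law $Q_\varpi$ as follows. Draw $b$ without conditioning on $\mathcal G$, and put $b^\circ=b1_{\mathcal G}$. Given $b$, draw $T\sim N(\sqrt\lambda\,b,I_n)$ and, independently, the columns of $Z'$ from $N(0,I_n-rb^\circ b^{\circ\top})$. The actual law of $(T,Z')$ is within distance $C/s+Cr\le\eta$ of $Q_\varpi$.

\emph{Step 2: the other directions are uninformative.} We apply, conditionally on $T$, the second moment method for spiked Wishart matrices (see Perry et al., 2018). Let $\chi^2(T)$ be the chi-squared divergence of the conditional law of $Z'$ under $Q_\varpi$ from the standard Gaussian law. Let $b$ and $b'$ be independent draws from the posterior given $T$, and put $\rho=b^\top b'$. Gaussian integration gives
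\[
1+\chi^2(T)=\E\big[\{1-r^2(b^{\circ\top}b'^{\circ})^2\}^{-(p-1)/2}\mid T\big]\le\E\big[e^{pr^2\min(\rho^2,4)}\mid T\big].
\]
Let $l_b$ be the density of $N(\sqrt\lambda\,b,I_n)$ relative to $N(0,I_n)$, and let $l$ be its prior average. Then $Q_\varpi\{l(T)<\eta\}\le\eta$. Write $\E_0$ for expectation when $b$ and $b'$ are independent draws from the unconditioned prior and $T\sim N(0,I_n)$ is independent of them. Relative to this law, $(b,b',T)$ has density $l_bl_{b'}/l$, and $\E_0(l_bl_{b'}\mid b,b')=e^{\lambda\rho}$. Hence, for every $F\ge0$,
\[
\E\big[1_{\{l(T)\ge\eta\}}F(\rho)\big]\le\eta^{-1}\E_0\big[F(\rho)e^{\lambda\rho}\big].
\]
Since $pr^2\min(\rho^2,4)\le\lambda_0|\rho|$, it follows for every $\rho_0>0$ that
\begin{equation}\label{eq:chi}
\E\big[1_{\{l(T)\ge\eta\}}\chi^2(T)\big]\le\big(e^{pr^2\rho_0^2}-1\big)+\eta^{-1}\E_0\big[1_{\{|\rho|>\rho_0\}}e^{2\lambda_0|\rho|}\big].
\end{equation}
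Under $\E_0$, the terms $b_ib_i'$ are independent and centred, have variance $n^{-2}$, and are bounded by $8/s$. So $\E_0e^{\pm t\rho}\le e^{t^2/n}$ for $0\le t\le s/8$. Take $t=3\lambda_0+\sqrt n$, which is allowed by \eqref{eq:lam} and $\sqrt n=s/\sqrt\Lambda$. Take $\rho_0=60t/n$. As $t-2\lambda_0\ge t/3$ and $t^2\ge n$, the last term of \eqref{eq:chi} is at most
\[
2\eta^{-1}\exp(t^2/n-t\rho_0/3)\le2\eta^{-1}e^{-19}\le\eta^2 .
\]
By \eqref{eq:lam}, $pr^2\rho_0^2\le Cr(\lambda_0^3/n^2+\lambda_0/n)\le Cr_0$. So the first term is also at most $\eta^2$ for small $r_0$. Total variation is at most half the square root of the chi-squared divergence. Therefore $Q_\varpi$ is within $2\eta$ of the law in which $T$ has the same marginal and $Z'$ is standard Gaussian and independent of $T$.

\emph{Step 3: the laws of $T$ are close.} Under either $Q_\varpi$, the $T_i$ are independent copies of $x+N(0,1)$. Here $x=\sqrt\lambda\,b_1$ has mean zero and variance $\lambda/n$, and $|x|\le\theta:=\sqrt{8\lambda_0/s}\le1$. The two laws of $x$ share their first two moments. For $k\ge3$, their $k$th moments differ by at most $2\theta^{k-2}\lambda_0/n$. By Jensen's inequality, each mixture density is at least $e^{-\lambda/(2n)}\ge1/2$ times the standard normal density. The Hermite expansion then bounds the chi-squared divergence between the two mixtures by
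\[
2\sum_{k\ge3}\frac{(2\theta^{k-2}\lambda_0/n)^2}{k!}\le\frac{C\lambda_0^3}{sn^2}\le\frac{C(r_0/\eta)^3}{n}.
\]
For small $r_0$, the two product laws of $T$ are thus within distance $\eta$.

The total distance is at most $\eta+2(\eta+2\eta)+\eta<1/2$, and Lemma~\ref{lem:test} gives \eqref{eq:low1}.\qed

\subsection{Proof of \eqref{eq:low2}}

\emph{The priors.} We match low frequencies, as in Cai and Jin (2010) and Kotekal and Gao (2024). Fix an even real Schwartz function $k$ with $\int e^{\ii tx}k(x)\,dx=1$ for $|t|\le1$. Put $\vartheta=c_1\eps$ and $g(x)=k(x-\vartheta)-k(x+\vartheta)$. Then $g$ is odd and $\int(1+x^4)|g|\,dx\le C\vartheta$. With $g_\pm$ its positive and negative parts, define
\[
\nu_+=\frac{\delta_{-\vartheta}+g_+(x)\,dx}{1+\|g\|_1/2},\qquad
\nu_-=\frac{\delta_{\vartheta}+g_-(x)\,dx}{1+\|g\|_1/2}.
\]
Choose the constant $c_1$ so that the atoms have mass at least $1-\eps/2$. These distributions are reflections of each other, and
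\begin{equation}\label{eq:diff}
\nu_+-\nu_-=\frac{(\delta_\vartheta-\delta_{-\vartheta})*(k-\delta_0)}{1+\|g\|_1/2}.
\end{equation}
The Fourier transform of \eqref{eq:diff} vanishes near zero. So the two means are equal, and by reflection both are zero. The second and fourth moments are at most $C\eps$.

Let $r=r_0\min\{1,s/(p\log n)\}$, with $r_0$ a small constant. Under the prior with sign $\pm$, draw $x_i\sim\nu_\pm$ independently, and put
\[
a_i=(x_i\pm\vartheta)\sqrt{r/(sn)},\qquad v_0=2/n .
\]
Let $\kappa=rn\E x_1^2/s\le Cr$, which is the same for both signs. The moment bounds give
\[
\E\big|\alpha\mp c_1\sqrt{r\eps}\big|\le C\sqrt{r/n},\qquad\E|nv-2-\kappa|\le Cr/\sqrt s .
\]
Divided by $\sqrt{r\eps}$, these errors are at most $C/\sqrt s$ and $C/\sqrt\Lambda$, and so are as small as we wish. Thus, with probability at least $0.95$, the vector $a$ has at most $s$ nonzero entries, $|\alpha|\le1/4$, and $w^*$ is within $c_1\sqrt{r\eps}/6$ of $(1\mp c_1\sqrt{r\eps})/(2+\kappa)$. Condition each prior on this event. Then $v_0\ge(1-\alpha)^2/n$, the source lies in $\mathcal P_{\rm wt}$, and $w^*\in[0,1]$. As $\kappa\le1$, we may take $\gamma=c_1\sqrt{r\eps}/3$, which gives $\gamma^2p\asymp\min\{\eps p,\Lambda/\log n\}$.

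\emph{The distance.} Removing the conditioning changes the distance by at most $0.1$. The rows $R_i$ of $R$ sum to zero, so under either sign
\[
D=\sqrt{r/(sn)}\sum_ix_iR_i+N(0,(2/n)I_p).
\]
Given $R$, change the law of one $x_i$ at a time from $\nu_+$ to $\nu_-$. Only the direction of $R_i$ is affected. In units of $x_i$, the noise in that direction has variance $\sigma_i^2=2s/(r\|R_i\|^2)$. Let $\phi_i$ be the $N(0,\sigma_i^2)$ density. By \eqref{eq:diff}, the change costs at most $\|\phi_i-k*\phi_i\|_1$ in total variation.

The Fourier transform $F$ of $\phi_i-k*\phi_i$ equals $e^{-\sigma_i^2t^2/2}$ times a fixed function that vanishes on $[-1,1]$ and is bounded together with its derivative. Hence, for $\sigma_i\ge1$,
\[
\|\phi_i-k*\phi_i\|_1\le C(\|F\|_2+\|F'\|_2)\le Ce^{-\sigma_i^2/4}.
\]
With probability at least $0.95$, $\max_i\|R_i\|^2\le C(p+\log n)$. Also $s/r=\max(s,p\log n)/r_0$ and $s\ge\sqrt n\ge c\log^2n$. On this event, $\sigma_i^2\ge8\log n$ for all $i$ if $r_0$ is small. The total distance is therefore at most $0.15+C/n<1/2$, and Lemma~\ref{lem:test} gives \eqref{eq:low2}.\qed

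\section{Proof of Theorem~\ref{thm:reg}}

By a linear change of variables, which leaves $\wh w$ and the class of sources unchanged, take $\Sigma=I_p$, $\sigma=1$ and $\beta=0$. Write
\[
\zeta=\wh\beta^{(0)},\quad A=\wh\beta^{(1)},\quad D=A-\zeta,\quad\varrho=\|A\|+\sqrt{p/n},\quad
\langle\xi,\xi'\rangle_c=\frac1{n_c}\sum_{i\notin S}\xi_i\xi'_i .
\]
Then $\|\zeta\|=O_p(\sqrt{p/n})$ and $\|e\|_n=O_p(1)$. Since $t=XD+(p/n)e$, also $\|t\|_n=O_p(\varrho)$.

\emph{Step 1: moments over the unshared rows.} We show that
\begin{equation}\label{eq:clean}
\langle t,e\rangle_c=-\zeta^\top D+O_p(\varrho n^{-1/2}),\qquad
\langle t,t\rangle_c=\|D\|^2+O_p(\varrho^2n^{-1/2}).
\end{equation}
Subscripts $-i$ and $-ij$ indicate that those rows are deleted. Since $p\le n/2$, each fixed moment of $n\|(X_{-ij}^\top X_{-ij})^{-1}\|$ is bounded for large $n$. We have
\[
\zeta_{-i}-\zeta_{-ij}=(X_{-i}^\top X_{-i})^{-1}x_j(y_j-x_j^\top\zeta_{-ij}),
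\]
and similarly for $\zeta-\zeta_{-i}$. So, in each fixed $L^q$ norm, these differences have length $O(\sqrt p/n)$ and the estimates themselves have length $O(\sqrt{p/n})$. Note that $\sqrt p/n\le\min(1,\varrho)/\sqrt n$.

For $z=(x^\top,y)^\top$ and $b\in\R^p$, let $F(z,b)$ be either
\[
x^\top(A-b)(y-x^\top b)/\varrho\qquad\text{or}\qquad\{x^\top(A-b)\}^2/\varrho^2 .
\]
Its mean $\bar F(b)$ over a fresh $z$ is $-b^\top(A-b)/\varrho$ or $\|A-b\|^2/\varrho^2$, respectively. For distinct $i,j\notin S$, put $W_i=F(z_i,\zeta_{-i})-\bar F(\zeta_{-i})$, and define $W_{ij}$ in the same way with $\zeta_{-ij}$. The bounds above and H\"older's inequality give
\[
\E W_i^2\le C,\qquad\E(W_i-W_{ij})^2\le C/n,\qquad\E|\bar F(\zeta_{-i})-\bar F(\zeta)|\le C/\sqrt n .
\]
Both $W_i$ and $W_{ij}$ have mean zero over $z_i$, and $W_{ij}$ does not involve $z_j$. Hence
\[
\E W_iW_j=\E(W_i-W_{ij})(W_j-W_{ji})\le C/n .
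\]
It follows that $n_c^{-1}\sum_{i\notin S}F(z_i,\zeta_{-i})=\bar F(\zeta)+O_p(n^{-1/2})$. This is \eqref{eq:clean} with $e_i$ and $t_i$ replaced by $e_i'=y_i-x_i^\top\zeta_{-i}$ and $t_i'=x_i^\top(A-\zeta_{-i})$.

Let $h_i$ be the leverage of row $i$. Then
\[
t_i-t_i'=e_i-e_i'=e_i'\,(p/n-h_i)/(1-p/n).
\]
The leverage has the Beta$(p/2,(n-p)/2)$ law, so $h_i-p/n$ is $O(\sqrt p/n)$ in $L^4$. Thus $\|t-t'\|_n=\|e-e'\|_n=O_p(\sqrt p/n)$, and \eqref{eq:clean} follows by the Cauchy--Schwarz inequality.

\emph{Step 2: estimating these moments without knowing $S$.} Let $\xi$ be $t^\circ$ or $t^\circ\pm e^\circ$, so that $\|\xi\|^2\le4n$. Condition on $U$ and on the Gram matrices of the $z_i$ in $S$ and outside $S$. Then $\xi$ is a fixed linear combination of the columns of $(X,y)$. The data law is invariant under separate rotations of the two groups of rows. So the part of $\xi$ in each group is uniform on a sphere.

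In a nonempty group of size $N$ where $\xi$ has mean square $v$, we may write that part as $\sqrt{Nv}\,g/\|g\|$ with $g\sim N(0,I_N)$. Replacing it by $\sqrt v\,g$ changes the group sum of $\cos(\sqrt k\,\xi_i)$ by at most $\sqrt{kNv}\,|\sqrt N-\|g\||=O_p(\sqrt n)$. The group sum therefore equals $N\exp(-kv/2)+O_p(\sqrt n)$. Thus the three cosine averages are within $O_p(n^{-1/2})$ of the first three moments of a distribution with at most two atoms. This distribution has mass at least $2/3$ at $\exp(-\langle\xi,\xi\rangle_c/2)\ge\exp(-3)$, so it is feasible.

By Wu and Yang (2020, Proposition 1), two distributions on $[-1,1]$ with at most two atoms each, whose first three moments differ by at most $\eta$, are within Wasserstein-1 distance $C\eta^{1/3}$. Any coupling moves mass at least $1/3$ between the two heavy atoms. Hence
\[
\wh v(\xi)=\langle\xi,\xi\rangle_c+O_p(n^{-1/6}).
\]

\emph{Step 3: the excess loss.} Given $X$, $U$ and $(y_i)_{i\in S}$, the vector $A$ is fixed and $\zeta$ is Gaussian with covariance
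\[
(X^\top X)^{-1}\Big(\sum_{i\notin S}x_ix_i^\top\Big)(X^\top X)^{-1}.
\]
Since $n_c\ge4p/3$, this is at least $(c/n)I_p$ with probability tending to one. Anderson's inequality gives $\sqrt{p/n}=O_p(\|D\|)$, and hence $\varrho=O_p(\|D\|)$.

By Steps 1 and 2, the ratio \eqref{eq:regw} equals
\[
w'=\frac{-\zeta^\top D+O_p(\|D\|n^{-1/6})}{\|D\|^2\{1+O_p(n^{-1/6})\}}.
\]
The unconstrained minimizer of $L$ is $w^*=-\zeta^\top D/\|D\|^2$. Since $\|\zeta\|=O_p(1)$, we get $\|D\|\,|w'-w^*|=O_p(n^{-1/6})$. Finally, $\wh w$ is the projection of $w'$ on $[0,1]$. For every $w\in[0,1]$, the projection inequality gives
\[
(\wh w-w^*)^2-(w-w^*)^2\le2(w'-w^*)(\wh w-w)-(\wh w-w)^2\le(w'-w^*)^2 .
\]
Multiplying by $\|D\|^2$ proves the theorem.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Annals of Statistics} 46, 30--59.

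Bulik-Sullivan, B., et al.\ (2015). An atlas of genetic correlations across human diseases and traits. \emph{Nature Genetics} 47, 1236--1241.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Annals of Statistics} 38, 100--145.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Annals of Statistics} 49, 272--294.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Choi, S. W., Mak, T. S. H., Hoggart, C. J. and O'Reilly, P. F. (2023). EraSOR: a software tool to eliminate inflation caused by sample overlap in polygenic score analyses. \emph{GigaScience} 12.

Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. \emph{Proceedings of FOCS}, 650--669.

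Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. \emph{Journal of the American Statistical Association} 99, 96--104.

Green, E. J. and Strawderman, W. E. (1991). A James--Stein type estimator for combining unbiased and possibly biased estimators. \emph{Journal of the American Statistical Association} 86, 1001--1006.

Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica} 75, 1175--1189.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.

Homer, N., et al.\ (2008). Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. \emph{PLoS Genetics} 4, e1000167.

Hu, X. and Zhang, X. (2023). Optimal parameter-transfer learning by semiparametric model averaging. \emph{Journal of Machine Learning Research} 24.

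Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics} 35, 73--101.

Jiang, F., Li, W. and Zhang, X. (2025). Generalized optimal parameter-transfer learning through Mallows-type model averaging. arXiv:2507.14453.

Jing, W., Chen, X., Duan, Y., Wang, K. and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv preprint.

Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St.\ Petersburg Mathematical Journal} 5, 663--717.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Perlman, M. D. and Chaudhuri, S. (2012). Reversing the Stein effect. \emph{Statistical Science} 27, 135--143.

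Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Annals of Statistics} 46, 2416--2451.

Wang, R. and Lin, X. (2026). Divide-and-shrink: an efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

\endgroup
\end{document}
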